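# Spectrum Access with Switching Cost under Oblivious Primary Activity: Over Long Horizons, Many Users Pay Nearly the Price of One

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $M$ secondary users that share $N>M$ channels for $n$ slots and pay $c\ge1$ for every channel switch. The primary activity is an arbitrary sequence fixed in advance, and regret is measured against the best fixed set of $M$ channels. Let $K=N-M+1$ and $m=\min\{M,N-M\}$. For coordinated users and every $n\ge cK$, we show that the minimax regret is $(cK)^{1/3}n^{2/3}+\sqrt{cmKn}$ up to logarithmic factors. Once $n\ge cKm^3$, the whole network therefore loses about as much as a single user with $K$ channels. In this regime the result improves the known upper bound by a factor of at least $M^{2/3}$, up to logarithms. Distributed users with distinct labels and a shared random seed attain the same leading term, with a larger $\sqrt n$ term, using only their own sensing results and transmission outcomes.**

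## I. Introduction

In a cognitive radio network, secondary users (SUs) transmit on channels that the primary users (PUs) leave idle. They have to discover the good channels and avoid one another, and each change of frequency has a price. Chen, Iellamo and Coupechoux [1] brought these three difficulties into one model. For i.i.d. primary activity they proposed a block-based policy with logarithmic regret, and their simulations showed the regret per user growing only slowly with the size of the network. This raises a basic question: how does the price of switching scale with the number of users?

For i.i.d. channels, neither switching [2] nor decentralization [3] changes the leading term of the regret. The situation is different when the primary activity follows no statistical model. A switching cost then raises the regret of a single user from order $\sqrt n$ to about $n^{2/3}$. Arora *et al.* [4] obtained the upper bound by playing in blocks, Dekel *et al.* [5] proved the lower bound, and Gan [6] determined the logarithmic factor.

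Without switching cost, the non-stochastic multi-user problem was studied in [7], [8], and Gan [9] obtained $\sqrt n$ regret, up to logarithms, even without collision information. With switching cost, the closest work is that of Dong and Tan [10] on a learner that selects $M$ out of $N$ arms. Their block-based algorithm has regret $\tilde O((cN)^{1/3}(Mn)^{2/3})$, the best upper bound known to us. This is what $M$ separate users with $N/M$ channels each would pay. They also state a lower bound $\tilde\Omega((cNM)^{1/3}n^{2/3})$. Simultaneous observations are known to help against switching costs in other models [11], [12], in which the learner is scored on one arm per round.

In this paper we show that the $n^{2/3}$ price is paid only once by the whole network. Let $K=N-M+1$ and $m=\min\{M,N-M\}$. For $c\ge1$, a known horizon and primary activity fixed in advance, we prove the following.

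- Coordinated SUs can achieve regret $O\big((cK\log N)^{1/3}n^{2/3}+\sqrt{cmKn\log(Nn)}\big)$ (Theorem 2).
- Distributed SUs with labels and a shared seed achieve the same first term, with a second term $O\big(NM\sqrt{cKn\log^3(Nn)}\big)$ (Theorem 3).
- For $n\ge cK$, every policy has worst-case regret $\Omega\big((cK)^{1/3}(n/\log n)^{2/3}+\sqrt{cmKn}\big)$ (Theorem 4).

In particular, a lower bound of the form stated in [10] cannot hold in our model (Section III-D).

The policy rests on three observations.

1. When several users are undecided, they can compare channels by sensing them at the same time, without switching.
2. Such comparisons have large variance only when one channel outperforms another for a long stretch. An occasional trial of a second channel turns this trend into extra reward, which cancels the variance.
3. Slow and costly learning is thus needed only when few users are undecided. A learning rate controlled by the entropy of the allocation confines it to that case.

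Section II states the model. Section III presents and analyzes the policy, Section IV proves the lower bound, and Section V concludes.

## II. System Model and Problem Formulation

There are $N$ channels and $M$ SUs, with $1\le M<N$. Time is slotted, and the horizon $n\ge2$ is known. Let $X_i(t)=1$ if channel $i$ is free in slot $t$, and $X_i(t)=0$ otherwise. The array $X$ is arbitrary but *oblivious*, that is, fixed before the first slot. Any random primary activity that does not react to the SUs is covered by conditioning on it.

In slot $t$, SU $j$ senses one channel $\phi_j(t)$ and transmits if it is free. It earns $1$ if the channel is free and no other SU chose it, and $0$ otherwise. It observes the state of this channel and its own reward. It pays $c\ge 1$ whenever $t\ge2$ and $\phi_j(t)\ne\phi_j(t-1)$.

Let $U(n)$ be the total reward of the SUs minus their total switching cost. The regret is
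$$R(n)=\max_{|S|=M}\sum_{t=1}^n\sum_{i\in S}X_i(t)-\mathbb E[U(n)].$$

In a *coordinated* policy, one controller sees all observations and makes all choices. In a *distributed* policy, each SU uses only its own observations, its label $j$, and a random seed that is common to all SUs and independent of $X$. Distributed policies are special cases of coordinated ones.

Throughout,
$$K=N-M+1,\qquad m=\min\{M,N-M\},\qquad \Gamma=\log(Nn).$$
Logarithms are natural unless a base is shown, and $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## III. Frame-based Channel Access Policy

We call the policy FCA. Its learning component is follow-the-regularized-leader with a logarithmic barrier [13] and an entropy term, a combination close to those of [14], [15]. Solving for a temperature at each step is reminiscent of NormalHedge [16], and the probes are those of label-efficient prediction [17]. The profit from following trends is related in spirit to [18].

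### A. Description of the Policy

Let $\Delta=\{x\in[0,1]^N:\sum_i x_i=M\}$. For $x\in\Delta\cap(0,1)^N$ put
$$v_i=x_i(1-x_i),\qquad V=\sum_i v_i,\qquad \pi_i=v_i/V.$$
The quantity $V\le m$ measures how many users are undecided. For $r\in\mathbb R^N$ put $\theta=\sum_i\pi_ir_i$ and
$$Q(r)=\sum_i v_i(r_i-\theta)^2=\frac V2\sum_{i,k}\pi_i\pi_k(r_i-r_k)^2. \tag{1}$$

The policy has parameters
$$B\ge2,\qquad L\ge2K,\qquad \lambda=10^4B,\qquad \Lambda\ge\max\{\lambda,L\}.$$
Time is divided into frames, whose lengths need not be announced in advance. The policy keeps a vector $G\in\mathbb R^N$, initially $0$, and performs four steps in each frame.

**Step 1: Target.** Let $H(x)=-\sum_i[x_i\log x_i+(1-x_i)\log(1-x_i)]$ and
$$\Phi_\beta(G)=\max_{x\in\Delta}\Big\{\langle G,x\rangle+\lambda\sum_i\log x_i+\beta\big(H(x)-8\log N\big)\Big\},\qquad
\Phi(G)=\min_{\lambda\le\beta\le\Lambda}\Phi_\beta(G).$$
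Take a minimizing $\beta$ and the corresponding maximizer $x$. This maximizer is unique by strict concavity. It lies in $(0,1)^N$ because of the barrier and the infinite slope of the entropy at the boundary. The frame is *wide* if $V\ge3$ and *narrow* otherwise.

**Step 2: Placement.** Draw a vector $y\in\Delta$ and a family $\Pi$ of disjoint channel pairs in one of three modes. The family is empty except in the first mode.

*Pair mode (probability $1/4$).*

- In a wide frame, draw $2J$ independent channels from $\pi$, where $J=\lfloor V/3\rfloor$, and group them into $J$ consecutive couples. Let $\Pi$ consist of the couples whose two entries each occur only once among the draws, and let $C$ be the set of paired channels. Set $y_i=1/2$ on $C$, and
$$y_i=x_i-\frac{v_i}{\sum_{l\notin C}v_l}\sum_{l\in C}\Big(\frac12-x_l\Big)\qquad(i\notin C).$$
- In a narrow frame, with probability $V/7$ draw $i,k$ independently from $\pi$. If they are drawn and distinct, set $\Pi=\{\{i,k\}\}$ and choose $y\in\Delta$ with
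$$y_i=y_k=\tfrac12,\qquad |y_l-x_l|\le 6v_l/V\quad(l\ne i,k). \tag{2}$$
In all other cases set $\Pi=\emptyset$ and $y=x$.

*Reference mode (probability $1/4$).* In a wide frame, draw a reference channel $a$ from $\pi$ and set
$$y_a=1,\qquad y_i=x_i-\frac{(1-x_a)v_i}{V-v_a}\quad(i\ne a).$$
In a narrow frame, set $y=x$.

*Balancing mode (probability $1/2$).* Set $y=2x-(\bar y^{\rm P}+\bar y^{\rm R})/2$, where $\bar y^{\rm P}$ and $\bar y^{\rm R}$ are the expectations of $y$ in the first two modes.

Now form a set $S$ of $M$ channels. Take one channel of each pair uniformly at random. Add $M-|\Pi|$ unpaired channels, in such a way that each unpaired channel $i$ is included with probability $y_i$. This is possible because a vector with entries in $[0,1]$ and an integer sum is a convex combination of $0/1$ vectors with that sum. Each channel of $S$ becomes the *home* of one SU.

**Step 3: Access.** Every SU senses its home, except in two kinds of slots.

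- *Trials.* In each slot, an SU whose home belongs to a pair senses the other channel of that pair with probability $1/B$. If that channel is free, it becomes the new home.
- *Probes.* In a narrow frame, one SU is the *scout*. It is the paired SU if there is one, and otherwise the SU with the lowest home index. Exactly $K$ channels are not homes of other SUs. In each slot the scout probes each of these channels with probability $1/L$.

The options of an SU within a slot are mutually exclusive, which is possible since $K/L+1/B\le1$. The draws are independent across slots. No collision occurs.

**Step 4: Update.** Let $I$ be the frame and $r_i=\sum_{t\in I}X_i(t)$. Replace $G$ by $G+g$, where $g$ is defined as follows.

- In a wide frame in reference mode, $g_i=4\cdot 1_{\{i\in S\}}(r_i-r_a)/y_i$. This is observable because $a\in S$ and no SU moves.
- In any other wide frame, $g=0$.
- In a narrow frame, $g_i=r_i$ on the homes of the $M-1$ SUs other than the scout. On the other $K$ channels, $g_i$ is $L$ times the number of probes that found channel $i$ free.

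### B. Regret Analysis of the Policy

We first check the placement and the temperature. We then compare the reward gained from trials with the variance of the estimates. In Lemmas 1–4, expectations are conditional on the past at the start of the frame.

**Lemma 1.** *Step 2 is well defined and $\mathbb E[y]=x$. In reference mode, $y_i\ge x_i/2$ for all $i$. In pair mode, $|\Pi|\le m$ and, for every $r$,*
$$\mathbb E\Big[\sum_{\{i,k\}\in\Pi}(r_i-r_k)^2\ \Big|\ \text{pair mode}\Big]\ge\frac29\,Q(r).$$

*Proof:* Since $v_i\le\min\{x_i,1-x_i\}$, moving $x_i$ by at most $v_i$ keeps it in $[0,1]$. We will show that in each of the first two modes $y\in\Delta$ and
$$\mathbb E|y_i-x_i|\le v_i\quad\text{for all }i. \tag{3}$$
The balancing vector then lies in $\Delta$, and the three modes average to $x$.

*Reference mode.* Only wide frames need an argument. The coordinates sum to $M$, and $|y_i-x_i|\le v_i/2$ for $i\ne a$ because $V-v_a>2$. Hence $y_i\ge x_i/2$ and $\mathbb E|y_i-x_i|\le\pi_i+v_i/2\le v_i$.

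*Pair mode, wide frame.* We have $V/6\le J\le V/3$. Moreover,
$$\Big|\sum_{l\in C}\big(\tfrac12-x_l\big)\Big|\le J,\qquad \sum_{l\notin C}v_l\ge V-\frac J2\ge\frac{5V}6.$$
So $|y_i-x_i|\le 2v_i/5$ off $C$, and $y\in\Delta$. Since $\mathbb P(i\in C)\le2J\pi_i$, we get $\mathbb E|y_i-x_i|\le v_i/3+2v_i/5$, which gives (3).

Every $\pi_i$ is at most $1/(4V)$. A given couple therefore equals $(i,k)$, with $i\ne k$, and is kept with probability
$$\pi_i\pi_k(1-\pi_i-\pi_k)^{2J-2}\ge\pi_i\pi_k(1-J/V)\ge\tfrac23\pi_i\pi_k.$$
By (1), the expected sum is at least $J\cdot\frac23\cdot\frac{2Q}{V}\ge\frac29Q$.

*Pair mode, narrow frame.* We show that (2) is feasible. Let $\delta=1-x_i-x_k$. Replacing $x$ by $\mathbf 1-x$ and $M$ by $N-M$ if necessary, assume $\delta\ge0$. The other channels carry mass $M-1+\delta$. We must remove $\delta\le1$ from them, taking at most $\min\{x_l,6v_l/V\}$ from channel $l$.

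Call $l\ne i,k$ *stiff* if $6v_l/V<x_l$. A stiff channel has $x_l>1-V/6>1/2$. If at most $M-1$ channels are stiff, the remaining ones carry mass at least $\delta$, and all of it may be removed. Otherwise let $D$ be a set of $M$ stiff channels. Since $\sum_{l\notin D}x_l=\sum_{l\in D}(1-x_l)$,
$$V\le2\sum_{l\in D}(1-x_l)\le4\sum_{l\in D}v_l.$$
The removable mass on $D$ is thus at least $6/4>\delta$.

Finally, $\mathbb E|y_l-x_l|\le\frac V7(\pi_l+6v_l/V)=v_l$, and the expected sum equals $\frac V7\cdot\frac{2Q}V\ge\frac29Q$. ∎

**Lemma 2.** *Every $x\in\Delta$ satisfies $H(x)\le2V\log N+1$. In a narrow frame, $\beta=\Lambda$.*

*Proof:* Let $u=\min\{x_i,1-x_i\}\le2v_i$. The $i$th term of $H$ is at most $u\log(e/u)\le u\log N+1/N$. Summing gives the first claim.

In a narrow frame it follows that $H(x)<6\log N+1<8\log N$. Since the maximizer is unique, the envelope theorem gives $\partial_\beta\Phi_\beta(G)=H(x)-8\log N<0$. At a minimizing $\beta$ this forces $\beta=\Lambda$. ∎

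The *home reward* of a frame is the sum, over its slots and over the SUs, of the state of the channel that is the SU's home at the start of the slot.

**Lemma 3.** *If $r_i\le B$ for all $i$, the expected home reward of the frame is at least*
$$\langle r,x\rangle+\frac{Q(r)}{144B}-\frac{m|I|}{B}.$$

*Proof:* Fix a pair $\{i,k\}$. Let $\frac12+z_t$ be the probability that its SU has home $i$ at the start of slot $t$. Initially $z_t=0$. Let $z_*$ be the value after the last slot. With $d_t=X_i(t)-X_k(t)$ and $s_t=X_i(t)+X_k(t)$, the trial rule gives
$$z_{t+1}-z_t=\frac1B\Big[\big(\tfrac12-z_t\big)X_i(t)-\big(\tfrac12+z_t\big)X_k(t)\Big].$$
Hence $|z_{t+1}-z_t|\le1/B$ and
$$d_t=2B(z_{t+1}-z_t)+2s_tz_t. \tag{4}$$

The expected home reward of this SU is $(r_i+r_k)/2+\sum_tz_td_t$. Put $E=Bz_*^2+2\sum_ts_tz_t^2$. Multiplying (4) by $z_t$ and summing yields
$$\sum_tz_td_t=E-B\sum_t(z_{t+1}-z_t)^2\ge E-|I|/B.$$
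Summing (4) itself and applying Cauchy–Schwarz yields
$$(r_i-r_k)^2=\Big(2Bz_*+2\sum_ts_tz_t\Big)^2\le\Big(4B+2\sum_ts_t\Big)E\le8BE.$$

Given $y$ and $\Pi$, the expected home reward of all SUs is therefore at least
$$\langle r,y\rangle+\sum_{\{i,k\}\in\Pi}\Big[\frac{(r_i-r_k)^2}{8B}-\frac{|I|}B\Big].$$
The claim follows from Lemma 1, since $\frac14\cdot\frac29\cdot\frac18=\frac1{144}$. ∎

**Lemma 4.** *If $r_i\le B$ for all $i$, then $\mathbb E[g]-r$ is a multiple of $\mathbf 1$, and*
$$\mathbb E\big[\Phi(G+g)-\Phi(G)-\langle g,x\rangle\big]\le\frac{64\,Q(r)}{\lambda}+\frac{12L|I|}{\Lambda}.$$

*Proof:* Write $\mathrm{kl}$ for the Bernoulli relative entropy, and define
$$\psi_i(d)=\sup_{0<p\le1}\Big\{d(p-x_i)-\lambda\Big(\frac p{x_i}-1-\log\frac p{x_i}\Big)-\beta\,\mathrm{kl}(p,x_i)\Big\}.$$
We have $\Phi(G+g)\le\Phi_\beta(G+g)$ and $\Phi(G)=\Phi_\beta(G)$. The gradient at $x$ of the objective in Step 1 is a multiple of $\mathbf 1$. Expanding that objective around $x$ gives, for every real $b$,
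$$\Phi(G+g)-\Phi(G)-\langle g,x\rangle\le\sum_i\psi_i(g_i-b). \tag{5}$$

Both penalties in $\psi_i$ are nonnegative. Dropping the second and writing $u=x_id/\lambda$, we get
$$\psi_i(d)\le\lambda\big(-u-\log(1-u)\big)\le x_i^2d^2/\lambda\qquad\text{if }|u|\le\tfrac12. \tag{6}$$
Dropping the first instead, and letting $\xi$ be Bernoulli with mean $x_i$, we get
$$\psi_i(d)\le\beta\log\mathbb E\,e^{d(\xi-x_i)/\beta}\le\beta v_i\big(2\cosh(d/\beta)-2\big). \tag{7}$$
The last step uses $\mathbb E|\xi-x_i|^j\le v_i$ for $j\ge2$, together with $e^{|u|}-1-|u|\le2\cosh u-2$.

*Wide frame.* Here $\mathbb E[g_i]=r_i-\theta$. Since $y_i\ge x_i/2$ in reference mode,
$$|x_ig_i|\le8B,\qquad \mathbb E[g_i^2]\le\frac8{x_i}\sum_a\pi_a(r_i-r_a)^2.$$
If $x_i\le1/2$, then (6) gives $\psi_i(g_i)\le2x_iv_ig_i^2/\lambda$. If $x_i>1/2$, then $|g_i|\le16B\le\beta$, and (7) gives $\psi_i(g_i)\le2v_ig_i^2/\beta\le4x_iv_ig_i^2/\lambda$. Take $b=0$ in (5). By (1), the expectation is at most
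$$\frac{32}\lambda\sum_{i,a}v_i\pi_a(r_i-r_a)^2=\frac{64\,Q(r)}\lambda.$$

*Narrow frame.* By Lemma 2, $\beta=\Lambda$. Given the placement, $g_i$ is either $r_i$ or $L$ times a binomial variable with parameters $r_i$ and $1/L$. In both cases $\mathbb E[g_i]=r_i$. With $s=L/\Lambda\le1$,
$$\mathbb E\,e^{\pm(g_i-r_i)/\Lambda}\le\exp\Big(\frac{r_i}L(e^{\pm s}-1\mp s)\Big)\le e^{r_iL/\Lambda^2}.$$
Using $\cosh u\le e^{u^2/2}$, we obtain
$$\mathbb E\cosh\frac{g_i-\theta}{\Lambda}\le e^{w_i},\qquad w_i=\frac{r_iL+(r_i-\theta)^2/2}{\Lambda^2}\le1.$$
Now (7) gives $\mathbb E\,\psi_i(g_i-\theta)\le4\Lambda v_iw_i$. Take $b=\theta$ in (5). Since $V<3$ and $r_i\le|I|$, the sum is at most $(12L|I|+2Q(r))/\Lambda$. ∎

The variance term of Lemma 4 is smaller than the gain of Lemma 3. This yields the following bound.

**Theorem 1.** *Let at most $n$ slots be partitioned in advance into frames, so that every channel is free in at most $B$ slots of each frame. Not counting switches between frames, the regret of FCA is at most*
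$$5\lambda K\Gamma+\frac{4cmn}B+8\Lambda\log N+\frac{12Ln}\Lambda+\frac{3cKn}L.$$

*Proof:* Let $S^*$ be a best set and $x^*=(1-\frac1n)\mathbf 1_{S^*}+\frac M{Nn}\mathbf 1$. Replacing $\mathbf 1_{S^*}$ by $x^*$ loses at most $M(N-M)/N\le m$ in total reward. Also,
$$\sum_i\log x_i^*\ge-\frac{2(N-M)}{n}-(N-M)\Gamma\ge-2K\Gamma.$$
Hence, for every $G$,
$$\Phi(G)\ge\langle G,x^*\rangle-2\lambda K\Gamma-8\Lambda\log N.$$
By Lemma 2 and $V\le m$, we have $\Phi(0)\le\Phi_\lambda(0)\le2\lambda K\Gamma$.

Index the frames by $f$. Since $\langle\mathbf 1,x^*-x^f\rangle=0$, Lemma 4 gives $\mathbb E\langle g^f,x^*-x^f\rangle=\mathbb E\langle r^f,x^*-x^f\rangle$. Summing the inequality of that lemma over frames,
$$\sum_f\mathbb E\langle r^f,x^*-x^f\rangle\le4\lambda K\Gamma+8\Lambda\log N+\frac{12Ln}\Lambda+\frac{64}\lambda\sum_f\mathbb E[Q_f].$$
Because $64/\lambda<1/(144B)$, Lemma 3 cancels the last term at a price of $mn/B$.

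It remains to pass from the home reward to $U(n)$. Each trial or probe loses at most one unit of reward and causes at most two switches, so it costs at most $3c$. The expected number of trials and probes is at most $n(m/B+K/L)$. Adding these terms and using $m\le\lambda K\Gamma$ completes the proof. ∎

From now on we choose
$$\omega=\max\Big\{1,\Big(\frac n{cK\log N}\Big)^{1/3}\Big\},\qquad L=2cK\omega,\qquad\Lambda=\max\{\lambda,2cK\omega^2\}.$$
The last two terms in Theorem 1 are then $O(n/\omega)$, and the whole bound is
$$O\Big((cK\log N)^{1/3}n^{2/3}+cK\Gamma+BK\Gamma+\frac{cmn}B\Big). \tag{8}$$

**Theorem 2.** *For $1\le M<N$, $c\ge1$ and $n\ge2$, there is a coordinated policy such that, for every oblivious $X$,*
$$R(n)=O\Big((cK\log N)^{1/3}n^{2/3}+\sqrt{cmKn\log(Nn)}\Big).$$

*Proof:* If $mn\le cK\Gamma$, keep the SUs on any $M$ distinct channels. The regret is at most $mn\le\sqrt{cmKn\Gamma}$.

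Otherwise run FCA with frames of $B=\lceil\sqrt{cmn/(K\Gamma)}\,\rceil\ge2$ slots, the last frame possibly shorter. At a frame boundary, an SU whose current channel belongs to the new set stays there. At most $m$ SUs move, so the boundaries cost at most $cmn/B$. This cost and the last three terms of (8) are $O(\sqrt{cmKn\Gamma})$. ∎

### C. Distributed Implementation

Within a frame, each SU acts on its own observations. Only Step 4 needs an exchange of information, namely at most one counter in $\{0,\dots,n\}$ per channel. We send these counters through collisions, as in [19], [8]. The PUs may block all signalling for a long time, so the frames are timed by a common count of free slots. Two interleaved copies of FCA absorb the resulting delay, as in [20].

**Theorem 3.** *For $1\le M<N$, $c\ge1$ and $n\ge2$, there is a distributed policy, using labels and a shared seed, such that for every oblivious $X$,*
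$$R(n)=O\Big((cK\log N)^{1/3}n^{2/3}+NM\sqrt{cKn\log^3(Nn)}\Big).$$

*Proof:* A *message type* specifies a channel, a bit position in its counter, and a receiving SU. There are $P=NM\lceil\log_2(n+1)\rceil$ message types. Put
$$D=\lceil\log_2(2MPn^2)\rceil,\qquad A=8DN(P+1)=O(N^2M\Gamma^2).$$
It suffices to prove the bound with $\sqrt{cMAKn\Gamma}$ as its second term. If $Mn\le cAK\Gamma$, SU $j$ stays on channel $j$ and this bound holds. Otherwise set
$$B=\big\lceil\sqrt{cMAn/(K\Gamma)}\,\big\rceil\ge A,\qquad\rho=8DN/B.$$

*Protocol.* The seed assigns types to the slots independently. A slot has the *clock* type with probability $\rho$, and each message type with probability $\rho$. These *control slots* have total probability $A/B\le1$. The remaining slots are *data slots*. The seed also gives each control slot a uniformly random channel $k$. The slot is *effective* if $k$ is free.

In a clock slot all SUs sense $k$. A frame ends with its $D$th effective clock slot, or at the horizon. All SUs therefore agree on the frames.

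One copy of FCA runs on the data slots of odd frames, and another on those of even frames. Their random choices come from a separate part of the seed, and homes are assigned in label order. Hence all SUs know who holds each counter. The counters of frame $f$ are sent during frame $f+1$ and used at the start of frame $f+2$.

In a message slot, the receiver goes to $k$. The holder of the counter goes to $k$ exactly when the specified bit is $1$, and every other SU goes to a different channel. If the slot is effective, the receiver reads the bit from the outcome of its transmission. A message is ignored if the counter does not exist or the receiver holds it. Bits that never arrive are set to $0$.

*Reliability.* Let $\mathcal E$ be the event that

1. every frame with $D$ effective clock slots contains an effective slot of every message type, and
2. no channel is free in more than $B$ slots of any frame.

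Given the set of effective slots, their types are independent and uniform. For a given frame and message type, condition 1 thus fails with probability at most $2^{-D}$.

If condition 2 fails, then some $B$ successive free slots of one channel contain at most $D$ effective clock slots. For a given such window, this count dominates a binomial variable of mean $B\rho/N=8D$. By Chernoff's bound it is at most $D$ with probability at most $e^{-3D}$. There are at most $Nn$ windows, so
$$\mathbb P(\mathcal E^c)\le n(P+N)2^{-D}\le\frac1{Mn}.$$
The regret never exceeds $2cMn$, so $\mathcal E^c$ contributes at most $2c$.

*Regret.* Condition on a realization of the slot types and control channels that satisfies $\mathcal E$. The frames and data slots are now fixed, and all counters arrive in time. Each copy therefore satisfies Theorem 1 on its own slots.

A control slot costs at most $M$ in reward and $2M$ switches. This also covers the frame boundaries, each of which follows a clock slot. The expected overhead is at most $3cMAn/B$. Adding this overhead and $2c$ to twice (8) gives the claim. ∎

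### D. Discussion

The source of the saving is visible in Theorem 1. The initial entropy, which grows with the number of users, is multiplied by the low temperature $\lambda$, of order $\sqrt n$. The high temperature $\Lambda$, of order $n^{2/3}$, is multiplied only by $8\log N$.

Theorem 2 extends to rewards in $[0,1]$. The controller replaces each observed reward by an independent Bernoulli variable with that mean, which preserves all expected rewards. The theorem therefore applies to semi-bandits with oblivious rewards in which every $M$-subset may be played.

For $N=3M$, $c=1$ and $n=M^4$, it gives regret $O(M^3\sqrt{\log M})$, whereas $(cNM)^{1/3}n^{2/3}$ has order $M^{10/3}$. So a lower bound of the form stated in [10] fails in this model. We have not traced the discrepancy to a particular step or modelling choice in [10], and we use none of its results.

## IV. Lower Bound on the Regret

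We construct two random arrays $X$ and bound the average regret on each. It is then enough to consider deterministic coordinated policies.

Assume $n\ge cK$, and let $\ell=\lfloor c\rfloor$ and $T=\lfloor n/\ell\rfloor$. Then $\ell\ge c/2$, $T\ge K$ and $T\ge n/(2\ell)$. Split the first $\ell T$ slots into $T$ *segments* of length $\ell$, and make all channels busy afterwards. Each channel keeps one state throughout a segment. Given some hidden parameters, these states are independent, with mean $\mu_i(s)$ in segment $s$.

Let $A_s$ be the set of channels visited in segment $s$, and let $w_s$ be the number of switches made in its slots. Then $w_s\ge(|A_s|-M)_+$. The first visit to a channel in a segment is decided before its state is seen. Since $c\ge\ell$, the expected reward of the segment, net of switching cost, is at most
$$\ell\;\mathbb E\Big[\sum_{i\in A_s}\mu_i(s)-w_s\Big]. \tag{9}$$

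The first construction follows the classical argument of [21].

**Lemma 5.** *If $n\ge cK$, every coordinated policy has regret $\Omega(\sqrt{cmKn})$ on some $X$.*

*Proof:* Make $M-m$ channels free in every segment. Call the other $N'=N-M+m$ channels *random*. We have $K\le N'\le2K$ and $q:=m/N'\le1/2$. Random channel $i$ has mean $\frac12+\varepsilon\zeta_i$, where the $\zeta_i$ are independent Bernoulli variables of mean $q$ and
$$\varepsilon=\frac1{20\sqrt{2qT}}\le\frac1{20}.$$

Let $Z=\sum_i\zeta_i$, which has mean $m$ and variance $m(1-q)$. Then
$$\mathbb E\min\{m,Z\}=m-\tfrac12\mathbb E|Z-m|\ge m\big(1-\tfrac12\sqrt{1-q}\big)\ge m\big(q+\tfrac17\big).$$
The best set thus earns at least $\ell T[M-m/2+\varepsilon m(q+1/7)]$ in expectation.

If a segment visits $d_1$ always-free channels and $d_2$ random channels, then
$$d_1+\tfrac12d_2-w_s\le M-\tfrac12m-\tfrac12(d_2-m)_+.$$
This follows from $d_1\le M-m$ when $d_2\le m$, and from $w_s\ge d_1+d_2-M$ otherwise.

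Let $T_i$ count the segments in which random channel $i$ is visited, and write $\sum_i\mathbb E[T_i]=umT$. Let $\mathbb E_b$ denote expectation given $\zeta_i=b$. The chain rule, the bound $\mathrm{kl}(\frac12,\frac12+\varepsilon)\le4\varepsilon^2$ and Pinsker's inequality give
$$\mathbb E_1[T_i]-\mathbb E_0[T_i]\le T\varepsilon\sqrt{2\mathbb E_0[T_i]}.$$
Since $(1-q)\mathbb E_0[T_i]\le\mathbb E[T_i]$,
$$\mathbb E[\zeta_iT_i]=q\,\mathbb E[T_i]+q(1-q)\big(\mathbb E_1[T_i]-\mathbb E_0[T_i]\big)\le q\,\mathbb E[T_i]+qT\varepsilon\sqrt{2\mathbb E[T_i]}.$$
By Cauchy–Schwarz, $\sum_i\mathbb E[\zeta_iT_i]\le mT(qu+\sqrt u/20)$.

Combining these bounds with (9) and Jensen's inequality, the average regret is at least
$$\ell mT\Big[\frac{(u-1)_+}2+\varepsilon\Big(\frac17-q(u-1)-\frac{\sqrt u}{20}\Big)\Big].$$
The bracket is smallest at $u=1$, where it exceeds $\varepsilon/11$. Finally, $\ell mT\varepsilon=\Omega(\sqrt{cmKn})$. ∎

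The second construction uses the multi-scale random walk of Dekel *et al.* [5]. It must withstand simultaneous observations of two channels, a difficulty that also arises in [12]. Here the Bernoulli noise keeps such comparisons imprecise, and always-free channels make them costly.

**Lemma 6.** *If $n\ge cK$, every coordinated policy has regret $\Omega\big((cK)^{1/3}(n/\log n)^{2/3}\big)$ on some $X$.*

*Proof:* Put
$$d=\lfloor\log_2T\rfloor+1,\qquad\sigma^2=\frac1{512d},\qquad\varepsilon=\frac1{60}\Big(\frac K{d^2T}\Big)^{1/3}\le\frac1{60}.$$
It suffices to prove regret $\Omega(\ell\varepsilon T)$. If $\varepsilon T<1$, this follows from Lemma 5. Assume $\varepsilon T\ge1$.

*Construction.* Let $p(s)$ be $s$ with its lowest binary one removed. Set $W_0=0$ and $W_s=W_{p(s)}+\xi_s$, where the $\xi_s$ are independent $\mathcal N(0,\sigma^2)$ variables. Each $W_s$ has variance at most $d\sigma^2$, so $\mathbb P(|W_s|>1/8)\le1/8$. Each integer lies in at most $d$ of the intervals $(p(s),s]$ with $s\le T$, because intervals of equal length are disjoint.

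Make $M-1$ channels free in every segment. Choose $\chi$ uniformly among the other $K$ channels, and give these channels the means
$$\mu_i(s)=\mathrm{clip}_{[1/4,\,3/4]}\big(\tfrac12+W_s+\varepsilon1_{\{i=\chi\}}\big).$$
The advantage $\gamma_s$ of $\chi$ over the other random channels is nonnegative, and it equals $\varepsilon$ when $|W_s|\le1/8$. Let $\mathbb P_\chi$ be the law given $\chi$, and let $\mathbb P_0$ be the law in which no channel has an advantage.

*Regret of a segment.* Let $O_s$ be the set of random channels visited, and let $e_s=(|O_s|-1)_+$ be the number of *extra visits*. Let $u_s$ count the always-free channels that are not visited. Then $u_s+w_s\ge e_s$.

Compare (9) with the set formed by $\chi$ and the always-free channels. If $O_s\ne\emptyset$, the shortfall divided by $\ell$ is at least
$$u_s+w_s-\tfrac34e_s+\gamma_s1_{\{\chi\notin O_s\}}\ge\tfrac14\max\{e_s,w_s\}+\gamma_s1_{\{\chi\notin O_s\}}. \tag{10}$$
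The right side is also a lower bound when $O_s=\emptyset$.

*Information.* Let $a_s$ be the first random channel visited in segment $s$. Ties are resolved in favour of $a_{s-1}$, and then by index. If no random channel is visited, set $a_s=a_{s-1}$, starting from a dummy value $a_0$. Always-free channels carry no information, so $a_s$ is determined before the segment begins. For $s\ge2$, a change $a_s\ne a_{s-1}$ requires a switch in segment $s-1$ or $s$.

Form a transcript that records $Z_s=W_s+\varepsilon1_{\{a_s=\chi\}}$ at the start of each segment, followed by the states that the policy observes. Here $Z_0=0$, and $Z_s=W_s$ under $\mathbb P_0$. Stop the transcript just before the total number of switches, or of extra visits, would exceed $4\varepsilon T$. Within the stopped transcript, $a_s$ changes at most $8\varepsilon T+2\le10\varepsilon T$ times. Hence $a_s\ne a_{p(s)}$ for at most $10d\varepsilon T$ of its segments.

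We bound $\sum_\chi\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)$ for this transcript by the chain rule.

- Under $\mathbb P_\chi$ and given the past, $Z_s-Z_{p(s)}$ is Gaussian with variance $\sigma^2$ and mean $\varepsilon(1_{\{a_s=\chi\}}-1_{\{a_{p(s)}=\chi\}})$. Summed over $\chi$, it contributes at most $\varepsilon^2/\sigma^2$ if $a_s\ne a_{p(s)}$, and nothing otherwise.
- Given $Z_s$, the state of $a_s$ has the same law under all hypotheses. The mean of another observed random channel $i$ differs from its mean under $\mathbb P_0$ by at most $\varepsilon$, and only when $\chi\in\{i,a_s\}$. All these means lie in $[1/4,3/4]$, so an extra visit contributes at most $2\cdot\frac{16}3\varepsilon^2<11\varepsilon^2$.

Therefore
$$\sum_\chi\mathrm{KL}(\mathbb P_0\|\mathbb P_\chi)\le(5120d^2+44)\,\varepsilon^3T\le K/32.$$
By the inequalities of Pinsker and Jensen, the total variation distance between the laws of the transcript under $\mathbb P_0$ and $\mathbb P_\chi$ is at most $1/8$ on average over $\chi$.

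*Conclusion.* Let $F_i$ be the number of segments with $i\in O_s$ if the transcript is never stopped, and let $F_i=0$ otherwise. This is a function of the stopped transcript with values in $[0,T]$, and $\sum_iF_i\le(1+4\varepsilon)T$. Since $K\ge2$,
$$\frac1K\sum_\chi\mathbb E_\chi[F_\chi]\le\frac{(1+4\varepsilon)T}K+\frac T8\le\frac{2T}3.$$

If the transcript is stopped, the terms $\frac14\max\{e_s,w_s\}$ sum to more than $\varepsilon T$. Whether or not it is stopped, the right sides of (10) therefore sum to at least
$$\varepsilon(T-F_\chi)-\varepsilon\,\#\{s:|W_s|>1/8\}.$$
The average regret is thus at least $\ell\varepsilon T(\frac13-\frac18)\ge\ell\varepsilon T/5$. ∎

Combining the two lemmas gives the converse to Theorem 2.

**Theorem 4.** *For $1\le M<N$, $c\ge1$ and $n\ge cK$, every coordinated policy, and hence every distributed policy, satisfies*
$$R(n)=\Omega\Big((cK)^{1/3}(n/\log n)^{2/3}+\sqrt{cmKn}\Big)$$
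*on some oblivious $X$.*

## V. Conclusion

For oblivious primary activity, $c\ge1$ and $n\ge cK$, we have determined the minimax regret of coordinated spectrum access with switching cost up to logarithmic factors. Apart from those factors, the $n^{2/3}$ term depends on the network only through the number of spare channels. Distributed users with labels and a shared seed attain the same term.

We have not optimized the constants or the distributed $\sqrt n$ term. Natural next steps are to remove the labels and the seed, to find the exact logarithmic factors, and to determine the dependence on $c$ as $c\to0$.

## References

[1] L. Chen, S. Iellamo, and M. Coupechoux. Opportunistic spectrum access with channel switching cost for cognitive radio networks. In *Proc. IEEE ICC*, 2011.

[2] R. Agrawal, M. V. Hegde, and D. Teneketzis. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. on Automatic Control*, 33(10):899–906, 1988.

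[3] A. Proutiere and P.-A. Wang. An optimal algorithm for multiplayer multi-armed bandits. *arXiv:1909.13079*, 2019.

[4] R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *Proc. ICML*, 2012.

[5] O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *Proc. ACM STOC*, 2014.

[6] C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. *arXiv:2611.29438*, 2026.

[7] P. Alatur, K. Y. Levy, and A. Krause. Multi-player bandits: The adversarial case. *J. of Machine Learning Research*, 21, 2020.

[8] S. Bubeck, Y. Li, Y. Peres, and M. Sellke. Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without. In *Proc. COLT*, 2020.

[9] C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. *arXiv:2610.05688*, 2026.

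[10] Y. Dong and V. Y. F. Tan. Adversarial combinatorial bandits with switching costs. *IEEE Trans. on Information Theory*, 2024.

[11] M. Shi, X. Lin, and L. Jiao. Power-of-2-arms for bandit learning with switching costs. In *Proc. ACM MobiHoc*, 2022.

[12] N. Cesa-Bianchi, T. Cesari, R. Colomboni, E. Esposito, F. Fusco, and T. Koren. The price of partial information with switching costs: A complete characterization for feedback graphs. *arXiv:2606.03851*, 2026.

[13] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *Proc. COLT*, 2018.

[14] J. Zimmert, H. Luo, and C.-Y. Wei. Beating stochastic and adversarial semi-bandits optimally and simultaneously. In *Proc. ICML*, 2019.

[15] S. Ito. Hybrid regret bounds for combinatorial semi-bandits and adversarial linear bandits. In *Proc. NeurIPS*, 2021.

[16] K. Chaudhuri, Y. Freund, and D. Hsu. A parameter-free hedging algorithm. In *Proc. NIPS*, 2009.

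[17] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. on Information Theory*, 51(6), 2005.

[18] M. Kapralov and R. Panigrahy. Prediction strategies without loss. In *Proc. NIPS*, 2011.

[19] E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. In *Proc. NeurIPS*, 2019.

[20] M. J. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. on Information Theory*, 48(7), 2002.

[21] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. on Computing*, 32(1):48–77, 2002.
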